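\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Blow-up of the Mean Field Dynamics for Neural Networks\\ with Batch Normalization beyond Two Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma and Ying showed that the gradient flow of two-layer networks with batch normalization (BN) has an infinite-width limit for all time. We prove that this fails as soon as one more layer is trained. Consider a tanh, sigmoid or softplus BN network with three or more layers and $n\ge5$ samples. Its last hidden layer has $m$ neurons in the mean-field scaling, and its other hidden layers have fixed widths at least $n$. For almost all data and lower-layer initializations, with probability tending to one, training drives the variance of some neuron to zero in finite time. The lifespan of the flow is of order $m^{-1/(2n-2)}$ and has a Weibull limit law. If a constant $\eps$ is added to the variances, a fraction of the neurons that does not vanish with $\eps$ is held at variance of order $\eps^{2/3}$.
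\end{abstract}

\section{Introduction}

Batch normalization (BN)~\cite{ioffe} divides the pre-activation of each neuron by its standard deviation over the data. Implementations add a small constant $\eps$ to the variance. Much of the theory sets $\eps=0$, which makes the model scale invariant, and treats a vanishing variance as an accident that training does not meet. For two layers this is justified. Ma and Ying~\cite{maying} wrote the training dynamics as a gradient flow on a Riemannian manifold determined by the data covariance. They proved that, along subsequences, it converges for all time to a mean-field flow on that manifold \cite[Theorem 4]{maying}.

We show that two layers is the limit of this existence theory. The failure occurs for generic data and labels, without weight decay, noise or a large step size.

In a deeper network, the covariance seen by a neuron is itself trained. The weights of zero variance form a moving subspace, of codimension $n-1$ when there are $n$ samples and the previous layer is wide enough. A dimension count suggests that no neuron ever meets this subspace. But BN makes a neuron at distance $r$ from it turn around it at rate $r^{-2}$, while exerting no radial force. The neuron locks onto a preferred angle, and from then on only one component of the motion of the subspace matters. If that component has the wrong sign, the subspace reaches the neuron.

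We prove the following for a network of any depth at least three, whose last hidden layer has width $m$ and is fed by a layer of width $k\ge n$.
\begin{enumerate}
\item For $\eps=0$, the lifespan $T_m^*$ of the gradient flow satisfies
\[
\bP\big(m^{1/(2n-2)}T_m^*>\tau\big)\longrightarrow\exp(-\kappa\tau^{2n-2})
\]
with an explicit $\kappa>0$ (Theorem~\ref{thm:life}). The lifespan is infinite if the lower layers are frozen, and is bounded below uniformly in $m$ if $k\le n-1$. So the conditions on the depth and on $k$ are both sharp.

\item For $\eps=0$, the mean-field equations for the neurons have no solution on any time interval (Theorem~\ref{thm:none}).

\item For $\eps>0$, at a small time $T$ a fraction of order $T^{2n-2}$ of the neurons have variance of order $(\eps/T)^{2/3}$. This holds on time average, uniformly as $\eps\to0$ (Theorem~\ref{thm:eps}).
\end{enumerate}

\section{Gradient flow with a trained covariance}

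\subsection{Preliminaries}

Let $\bx_1,\dots,\bx_n\in\R^d$ be the inputs and $y\in\R^n$ the labels. Functions on the sample are vectors in $\R^n$, with the inner product $\ip{u}{u'}=\frac1n\sum_iu_iu_i'$. Products of such vectors and the activation $\sigma$ act entrywise. Parameter spaces carry the Euclidean inner product, and $*$ denotes the adjoint. Let $V\subset\R^n$ be the space of vectors with mean zero, $\Pi$ the orthogonal projection onto $V$, and $\cS$ the unit sphere of $V$. Put
\[
p=\dim V=n-1 .
\]
A centered pre-activation $z\in V$ has variance $|z|^2$, and the output of the neuron is
\[
\Psi(z)=\sigma\Big(\frac{z}{\sqrt{|z|^2+\eps}}\Big),\qquad \eps\ge0 .
\]
For smooth $\sigma$ we have $|D^l\Psi(z)|\le C|z|^{-l}$ for $l=0,1,2$, uniformly in $\eps$.

The network has $H$ lower hidden layers, of widths $k_1,\dots,k_H$. Layer $\ell$ has weights $b^\ell_1,\dots,b^\ell_{k_\ell}\in\R^{k_{\ell-1}}$, where $k_0=d$. Define linear maps $\Phi_\ell:\R^{k_\ell}\to V$ by
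\[
\Phi_0w=\Pi\,(w^T\bx_i)_{i\le n},\qquad \Phi_\ell w=\sum_{j=1}^{k_\ell}w_j\,\Pi\Psi(\Phi_{\ell-1}b_j^\ell).
\]
Let $\xi$ collect all the $b_j^\ell$, and write $k=k_H$ and $\Phi(\xi)=\Phi_H$. The model and the loss are
\begin{equation}\label{eq:model}
f=\frac1m\sum_{i=1}^m a_i\Psi(\Phi(\xi)w_i),\qquad L=\frac12|f-y|^2 ,
\end{equation}
with $a_i\in\R$ and $w_i\in\R^k$. This network has $H+2$ layers, and $H=0$ is the model of~\cite{maying}. From now on, a \emph{neuron} is a pair $(a,w)$ in the last hidden layer.

We use the mean-field learning rates, $m$ for the neurons and $1$ for $\xi$, under which every layer moves on the same time scale. Label the neurons by their initial values, and let $\rho$ be the law of these values. The gradient flow is
\begin{equation}\label{eq:flow}
\dot a=-\ip{e}{\Psi(z)},\qquad \dot w=-\Phi^*\gamma,\qquad \dot\xi=-\int J^*\gamma\,d\rho ,
\end{equation}
where
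\[
z=\Phi(\xi)w,\qquad J=D_\xi(\Phi(\xi)w),\qquad e=\int a\Psi(z)\,d\rho-y,\qquad \gamma=a\,D\Psi(z)^*e .
\]
We always take $\xi(0)=\xi_0$ and $\rho$ supported on $\{\pm1\}\times\bS^{k-1}$. Let $\nu$ be the uniform law on this set, and $\nu_m$ the empirical law of the first $m$ terms of an i.i.d.\ sequence drawn from $\nu$. The network \eqref{eq:model} corresponds to $\rho=\nu_m$, and the mean-field flow to $\rho=\nu$.

A \emph{solution} consists of a locally absolutely continuous path $\xi$ and a measurable family of such paths $(a,w)$, one for $\rho$-almost every neuron. We require that the BN denominators stay positive along these paths, that \eqref{eq:flow} holds, and that
\begin{equation}\label{eq:energy}
L(t)+\int_0^t\Big(|\dot\xi|^2+\int(\dot a^2+|\dot w|^2)\,d\rho\Big)\le L(0).
\end{equation}
For $\eps>0$, Picard iteration gives a unique solution. It is global, because $\Phi,\Psi,D\Psi$ are bounded and \eqref{eq:energy} controls $e$ and $\xi$. For $\eps=0$ and $\rho=\nu_m$, \eqref{eq:flow} is a smooth ODE on the open set where all variances are positive, and \eqref{eq:energy} is an identity. Its maximal existence time is the \emph{lifespan} $T_m^*$.

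\subsection{The distance to zero variance}

Let $\eps=0$ for the moment. The neurons see the covariance $\Sigma=\Phi^*\Phi$. The manifold used in~\cite{maying} for the inner weights is $\{w:w^T\Sigma w=1\}$, and its metric is the image of the round metric under $w\mapsto w/|\Phi w|$. If $k\ge n$, then $\Phi$ has a kernel. The manifold is then a cylinder, and infinity lies at a finite distance. A kernel alone does no harm, and neither does training $\xi$ alone.

\begin{proposition}\label{prop:safe}
Let $\eps=0$, let $m$ be finite, and suppose that all initial variances are positive. If $\xi$ is frozen, the flow exists for all time. If $\xi$ is trained and $\Phi(\xi_0)$ is injective, then $T_m^*$ is bounded below by a positive constant independent of $m$ and of the neurons.
\end{proposition}

\begin{proof}
Since $D\Psi(z)z=0$, we have $w^T\dot w=-\ip z\gamma=0$, so $|w|=1$. By \eqref{eq:energy}, $\dot a$ is bounded. If $\xi$ is frozen, then $\dot w\perp\ker\Phi$, so the kernel component of $w$ is constant, and so is the distance from $w$ to $\ker\Phi$. If $\xi$ is trained, then $|\xi(t)-\xi_0|^2\le tL(0)\le Ct$. For a fixed positive time, $\xi$ therefore stays in a ball on which $\Phi$ is smooth and uniformly injective. In both cases the solution stays in a compact subset of the domain during the times considered.
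\end{proof}

Now fix $\xi_0$ such that, for $\eps=0$,
\begin{itemize}
\item[(R1)] all variances in the lower layers are positive, and $\Phi(\xi_0)$ has rank $p<k$.
\end{itemize}
Then $\Phi$, $K=\Phi\Phi^*$ and $U=K^{-1/2}\Phi$ are smooth in $(\xi,\eps)$ on a compact neighborhood of $(\xi_0,0)$, and $UU^*=I$. We only consider $\eps$ this small, and mark values at $(\xi_0,0)$ by the subscript $\circ$. Constants $c,C$ may depend on the data, the lower layers and $\xi_0$, but not on $m$, $\eps$, the time or the neuron. For each neuron put
\[
u=Uw,\qquad r=|u|,\qquad \omega=u/r\in\cS .
\]
Thus $r$ is the distance from $w$ to $\ker\Phi$, and the variance $|z|^2=r^2|K^{1/2}\omega|^2$ is comparable to $r^2$.

By \eqref{eq:energy}, $\xi$ stays in the neighborhood up to a time $t_0>0$ independent of $\rho$ and $\eps$. There we have $|\gamma|\le C|\dot w|$ and $|w^T\dot w|=|\ip z\gamma|\le C$. After decreasing $t_0$, every solution therefore satisfies, for $t<t_0$,
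\begin{equation}\label{eq:apriori}
|\dot a|\le C,\qquad |w|\le2,\qquad |\gamma|\le \frac Cr,\qquad \int_0^t\!\!\int|\gamma|^2d\rho\le C .
\end{equation}

We have $\dot u=-K^{1/2}\gamma+v$, where $v=DU[\dot\xi]\,w$ satisfies $|v|\le C|\dot\xi|$. In polar coordinates,
\begin{equation}\label{eq:polar}
\dot r=\frac{\lambda\eps}{r^3}+\ip\omega v,\qquad
\dot\omega=-\frac{X}{r^2}+\frac{(I-\omega\omega^*)v}{r}.
\end{equation}
Here $X=r(I-\omega\omega^*)K^{1/2}\gamma$. Writing $\zeta=z/\sqrt{|z|^2+\eps}$ and using $D\Psi(z)z=\eps\,\sigma'(\zeta)\zeta/(|z|^2+\eps)$, we find
\[
\lambda=-\frac{a\ip{e}{\sigma'(\zeta)\zeta}}{|K^{1/2}\omega|^2+\eps/r^2}.
\]
Both $X$ and $\lambda$ are bounded along solutions, and both are continuous functions of $(a,e,K,\omega,\eps/r^2)$. Define
\[
G(z)=-\ip{y}{\sigma(z/|z|)},\qquad h(\omega)=G(K_\circ^{1/2}\omega)\quad(\omega\in\cS).
\]
At $e=-y$, $K=K_\circ$ and $\eps/r^2=0$ we have $X=a\nabla h(\omega)$. We denote the value of $\lambda$ there by $\lambda_a(\omega)$.

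Finally, let $\hat w$ be the unit vector along the kernel component of $w$. Under $\nu$, for any fixed $(\xi,\eps)$, the variables $a,r,\omega,\hat w$ are independent, $\omega$ and $\hat w$ are uniform, and $r^2$ has the law $\mathrm{Beta}(\frac p2,\frac{k-p}2)$. In particular,
\begin{equation}\label{eq:beta}
\nu(r\le x)\sim c_{k,p}\,x^p\quad(x\to0),\qquad c_{k,p}=\frac{\Gamma(k/2)}{\Gamma(p/2+1)\,\Gamma((k-p)/2)} .
\end{equation}

\subsection{Generic initializations}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
The activation is $\tanh$, the logistic sigmoid or softplus. We have $n\ge5$, $H\ge1$ and $k_1,\dots,k_H\ge n$. The centered inputs are nonzero, they do not all lie on one line, and no two of them are equal or opposite.
\end{assumption}

The condition on the inputs holds for almost every sample in dimension $d\ge2$. For $\eps=0$, put $g(\xi,w)=G(\Phi(\xi)w)$ and
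\[
Q(\xi)=\frac12\int\big(g^2+|\nabla_wg|^2\big)\,d\nu
=\frac12\,\bE_{z\sim N(0,K)}\big[G(z)^2+(k-2)\ip{\nabla G(z)}{K\nabla G(z)}\big].
\]
The second formula follows from homogeneity, and shows that $Q$ is a real analytic function of $K\succ0$. We will see that the lower layers start from rest with acceleration
\begin{equation}\label{eq:B}
B=\nabla Q(\xi_0)=\frac12\int\nabla_\xi\big(g^2+|\nabla_wg|^2\big)(\xi_0,w)\,d\nu .
\end{equation}
To justify differentiation under the integral, multiply the integrand by a smooth cutoff that vanishes for $r\le\delta$ and equals one for $r\ge2\delta$. This changes both integrals by at most $C\int_{r\le2\delta}r^{-3}d\nu=O(\delta^{p-3})$, locally uniformly in $\xi$, and $p\ge4$.

The resulting motion of the kernel is described by the linear map
\[
M:\ker\Phi_\circ\to V,\qquad Mw=DU_\circ[B]\,w=K_\circ^{-1/2}D\Phi_\circ[B]\,w .
\]
We call $(\xi_0,y)$ \emph{regular} if (R1) holds and
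\begin{itemize}
\item[(R2)] $h$ is a Morse function on $\cS$;
\item[(R3)] for every critical point $\omega$ of $h$, the functional $w\mapsto\ip{\omega}{Mw}$ is nonzero.
\end{itemize}

\begin{proposition}\label{prop:generic}
For Lebesgue-almost every $\xi_0$, the pair $(\xi_0,y)$ is regular for almost every $y$.
\end{proposition}

\begin{proof}
For all three activations,
\begin{equation}\label{eq:act}
1/\sigma'(s)=c_+\exp(\vartheta s)+c_0+c_-\exp(-\vartheta s),\qquad c_+\neq0,
\end{equation}
with $\vartheta=2,1,-1$ respectively. The poles of $\sigma'$ lie on the imaginary axis. Let $\pm\mathrm i\varpi$ be the two nearest to the origin.

\emph{Step 1: the rank.} Let $W\subset V$ be a subspace of dimension at least two, containing a unit vector $\zeta'$ whose entries are nonzero and have distinct absolute values. We claim that the vectors $\Pi\sigma(\zeta)$, $\zeta\in W\cap\cS$, span $V$.

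Otherwise some nonzero $\alpha\in V$ is orthogonal to all of them. A great circle of $W\cap\cS$ through $\zeta'$ has entries $\zeta_i(\theta)=R_i\cos(\theta-\theta_i)$, with $R_i>0$ and $\zeta_i\not\equiv\pm\zeta_l$ for $i\ne l$. Differentiation gives $\sum_i\alpha_i\sigma'(\zeta_i)\,\partial_\theta\zeta_i=0$, an identity between meromorphic functions of $\theta$. Among the indices with $\alpha_i\ne0$, choose one with the largest $R_i$. Take $\theta=\theta_i+\pi/2+\mathrm i s$ with $R_i\sinh s=\varpi$. The $i$th term has a pole there. The other nonzero terms do not, because $|\operatorname{Im}\zeta_l(\theta)|<\varpi$ for them. This proves the claim.

The claim applies to the range of $\Phi_0$ by Assumption~\ref{ass}, and it applies to $V$. Suppose it applies to the range of $\Phi_{\ell-1}$. The map $\phi(b)=\Pi\Psi(\Phi_{\ell-1}b)$ is analytic on the connected set $\mathcal Z=\{b:\Phi_{\ell-1}b\ne0\}$, so the preimage of each proper subspace of $V$ is null. Hence, for almost every tuple of points of $\mathcal Z$, any $p$ or fewer of their images are linearly independent. By induction on $\ell$, (R1) holds almost everywhere.

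\emph{Step 2: $Q$ is not constant.} Fix the first $H-1$ layers as in Step 1, and let $\phi$ and $\mathcal Z$ refer to layer $H$. Let $\Omega$ be the open set of $(b_1,\dots,b_k)\in\mathcal Z^k$ for which $\Phi$ has rank $p$. It is connected. Indeed, given two points of $\Omega$, perturb them so that any $p$ of the $2k$ images under $\phi$ are independent, and then move the $b_j$ one at a time. During each move the other $k-1\ge p$ columns span $V$.

Take $b\in\mathcal Z$. Since $\sigma$ is injective, $\phi(b)\neq0$. Put $\zeta=\phi(b)/|\phi(b)|$ and consider the labels $y=\sigma(\zeta)-\sigma(-\zeta)$, for which $G(\zeta)\ne G(-\zeta)$. Let points of $\Omega$ tend to $(b,\dots,b)$. Then $g(\xi,\cdot)$ converges boundedly almost everywhere to the step function $G(\operatorname{sign}(\sum_jw_j)\zeta)$. This function is not in the Sobolev space $W^{1,2}(\bS^{k-1})$. Since $2Q=\|g\|_{W^{1,2}}^2$, weak compactness shows that $Q$ is unbounded on $\Omega$. By analyticity, at almost every point of $\Omega$ we have $\nabla_{b_j}Q\ne0$ for some $j$.

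\emph{Step 3: the kernel moves.} Keep these labels, and consider such a point at which any $p$ columns of $\Phi$ are independent. There is $w\in\ker\Phi$ with $w_j\neq0$. Since $Q$ depends on $b_j$ only through $\phi(b_j)$, the vector $\nabla_{b_j}Q$ lies in the range of $D\phi(b_j)^*$. Thus $\psi=D\phi(b_j)\nabla_{b_j}Q\ne0$.

Replace $b_j$ by $sb_j$ with $s>0$. This divides the $b_j$-derivatives of $\Phi$ and $Q$ by $s$. It changes neither $\Phi$ and $Q$ nor their other derivatives. Hence $D\Phi[\nabla Q]w=\psi_0+s^{-2}w_j\psi$, with $\psi_0$ independent of $s$, and this vanishes for at most one $s$.

Now write $Q_y$ to show the dependence on the labels, which is quadratic. By Fubini's theorem, for almost every $\xi_0$ there is $w\in\ker\Phi_\circ$ such that
\[
q(y):=K_\circ^{-1}D\Phi_\circ[\nabla Q_y(\xi_0)]\,w=\sum_{i\le l}y_iy_l\,q_{il}
\]
has some nonzero coefficient $q_{il}\in V$. Fix such $\xi_0$ and $w$.

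\emph{Step 4: the labels.} The diffeomorphism $\omega\mapsto\zeta=K_\circ^{1/2}\omega/|K_\circ^{1/2}\omega|$ of $\cS$ turns $h$ into $G$, and $\ip\omega{Mw}$ is a positive multiple of $\ip\zeta{q(y)}$. Almost every linear function is Morse on a given submanifold of $\R^n$ \cite[Chapter 1, \S7]{gp}. Applied to $\sigma(\cS)$, this gives (R2).

A point $\zeta$ is critical for $G$ on $\cS$ exactly when
\[
y=Y(\zeta,\alpha,\alpha'):=(\alpha\zeta+\alpha')/\sigma'(\zeta)
\]
for some real $\alpha,\alpha'$. The domain $\cS\times\R^2$ of $Y$ is connected and has dimension $n$. So it suffices to show that the analytic function $\ip\zeta{q(Y)}$ is not identically zero: its zero set is then null, and so is the image of that set under $Y$.

Take $\alpha=0$ and $\alpha'=1$. By \eqref{eq:act} the function becomes
\[
F(\zeta)=\sum_{i\le l}\frac{\ip\zeta{q_{il}}}{\sigma'(\zeta_i)\sigma'(\zeta_l)}
=\sum_{N\in\mathbb Z^n,\ \|N\|_1\le2}P_N(\zeta)\exp(\vartheta N^T\zeta),
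\]
where the $P_N$ are linear forms on $V$. They are not all zero, because $P_N=c_+^2\ip\cdot{q_{il}}$ when $N$ is the sum of the $i$th and $l$th coordinate vectors. Distinct $N$ give distinct forms $N^T\zeta$ on $V$, because their difference has at most $4<n$ nonzero entries.

Choose orthonormal $\zeta',\zeta''\in V$ such that the numbers $N^T\zeta'$ are distinct and no nonzero $P_N$ vanishes at $\zeta'$. If $F=0$ on $\cS$, analytic continuation gives $F(\zeta'\cosh s+\mathrm i\zeta''\sinh s)=0$ for all real $s$. As $s\to\infty$, each nonzero term has modulus comparable to $\exp(s+\vartheta N^T\zeta'\cosh s)$. One term dominates all the others, which is a contradiction. This proves (R3).
\end{proof}

If instead $k\le n-1$, Step 1 shows that $\Phi(\xi_0)$ is injective for almost every $\xi_0$, so Proposition~\ref{prop:safe} applies.

\section{Variance collapse in the large width limit}

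Throughout this section $(\xi_0,y)$ is regular. We treat finite width, infinite width and small $\eps$ together. Consider a sequence of solutions with initial laws $\rho_j$ and constants $\eps_j$, defined on intervals $I_j=[0,T_j')\subset[0,T_j)$. We drop the index $j$, and all limits are taken along the sequence. Put $A=J^*D\Psi(z)^*$, so that $\dot\xi=-\int aAe\,d\rho$, and write $r_0=r(0)$. We call the sequence \emph{admissible} if
\begin{itemize}
\item[(A1)] $T\to0$ and $0\le\eps\le T^{12}$;
\item[(A2)] $\rho\to\nu$ weakly, and $\int r_0^{-7/2}d\rho\le C$ eventually;
\item[(A3)] $\int aA\,d\rho=o(T)$ at time $0$.
\end{itemize}
For $\rho=\nu$, (A2) follows from \eqref{eq:beta} and $p\ge4$, and the integral in (A3) is zero.

\subsection{The motion of the lower layers}

Neurons near the kernel may exert very large forces on $\xi$. We do not bound these forces pointwise. The energy inequality bounds them in $L^2$ in time, and this is enough for everything that follows.

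\begin{proposition}\label{prop:lower}
Along an admissible sequence,
\[
\sup_I|e+y|\to0\qquad\text{and}\qquad\int_I|\dot\xi-tB|^2dt=o(T^3).
\]
In particular, $\int_I|\dot\xi|\le(|B|/2+o(1))T^2$.
\end{proposition}

\begin{proof}
Let $R=T^{9/10}$. Call a neuron inner if $r_0<R$ and outer otherwise, and split $\dot\xi=\dot\xi_{\rm in}+\dot\xi_{\rm out}$ accordingly. By (A2), the inner neurons have mass at most $CR^{7/2}=o(T^3)$. By Cauchy--Schwarz and \eqref{eq:apriori},
\begin{equation}\label{eq:inner}
\int_I|\dot\xi_{\rm in}|^2\le CR^{7/2}\int_I\int|\gamma|^2d\rho=o(T^3).
\end{equation}
Their contribution to the integral in (A3) is at most $C\int_{r_0<R}r_0^{-1}d\rho\le CR^{5/2}=o(T)$.

Suppose that $\int_0^t|\dot\xi|\le T^{19/20}$. By \eqref{eq:polar}, as long as an outer neuron has $r\ge r_0/2$, it satisfies
\[
|r-r_0|\le CT^{19/20}+CT\eps R^{-3}=o(R).
\]
So all outer neurons have $r\ge r_0/2$ on $[0,t]$. Hence $|\dot\xi_{\rm out}|\le C\int r_0^{-1}d\rho\le C$ there, and \eqref{eq:inner} gives the better bound $\int_0^t|\dot\xi|\le CT$. By continuity, these bounds hold on all of $I$.

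For an outer neuron we now have $|\dot w|+|A|\le Cr_0^{-1}$ and $|D_{\xi,w}A|\le Cr_0^{-2}$. Let $\Delta$ denote the increment between times $0$ and $t\in I$. Integrating along the trajectory gives
\begin{equation}\label{eq:incr}
|\Delta(a\Psi)|\le CTr_0^{-2},\qquad |\Delta(aA)|\le CTr_0^{-3}.
\end{equation}
The initial output tends to $\int a\Psi\,d\nu=0$, since the integrand is bounded and converges locally uniformly off $\ker\Phi_\circ$. The first bound in \eqref{eq:incr} and the small mass of the inner neurons then give $\sup_I|e+y|\to0$. The second bound and (A3) give $\int_{\rm out}aA\,d\rho=O(T)$ on $I$. Therefore
\begin{equation}\label{eq:out}
\dot\xi_{\rm out}=\int_{\rm out}\Delta(aAy)\,d\rho+o(T),\qquad \Delta\xi=O(T^2).
\end{equation}

Fix $\delta>0$. On $\{r\ge\delta/2\}$ all quantities are smooth in $(\xi,w,\eps)$, and $Ay=-\nabla_\xi g$ when $\eps=0$. Uniformly over $r_0\ge\delta$ and $t\in I$, \eqref{eq:flow} gives $\Delta a=-tg+o(T)$ and $\Delta w=-t\,a(0)\nabla_wg+o(T)$, with $g$ evaluated at $(\xi_0,w(0))$. Since $a(0)^2=1$ and $\Delta\xi=o(T)$, Taylor's formula gives
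\[
\Delta(aAy)=\frac t2\,\nabla_\xi\big(g^2+|\nabla_wg|^2\big)+o(T).
\]
By \eqref{eq:incr} and (A2), the outer neurons with $r_0<\delta$ contribute at most $CT\delta^{1/2}$ to \eqref{eq:out}. We pass to the weak limit, let $\delta\to0$, and use \eqref{eq:B}. This gives $\dot\xi_{\rm out}=tB+o(T)$ uniformly on $I$. Together with \eqref{eq:inner}, it proves the proposition.
\end{proof}

\subsection{The motion of a neuron with small variance}

By time $T$ the kernel has moved a distance of order $T^2$. We now follow the neurons that start within this distance of it.

\begin{proposition}\label{prop:neuron}
Along an admissible sequence, choose one neuron of each solution so that
\[
a(0)=\bar a,\qquad r_0/T^2\to s\in(0,\infty),\qquad \omega(0)\to\bar\omega,\qquad w(0)\to\bar w\in\ker\Phi_\circ .
\]
Suppose that the flow of $-\bar a\nabla h$ carries $\bar\omega$ to a local minimum $\omega_*$ of $\bar ah$. Put
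\[
\beta=-\ip{\omega_*}{M\bar w},\qquad\lambda_*=\lambda_{\bar a}(\omega_*).
\]
\begin{enumerate}
\item[(i)] If $\eps=0$, then $r(t)=r_0-\beta t^2/2+o(T^2)$ uniformly on $I$.
\item[(ii)] If $\eps>0$, $I=[0,T)$, $\lambda_*>0$ and $s<\beta/8$, then $\omega\to\omega_*$ and $\eps/r^2\to0$ uniformly on $[T/2,T)$, and
\[
\int_{T/2}^T\Big(\frac{\lambda_*\eps}{r^3}-\beta t\Big)^2dt=o(T^3).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the drift.} Whenever $r\ge T^2$ we have $\eps/r^3\le T^6$. So \eqref{eq:polar} and Proposition~\ref{prop:lower} give $r\le CT^2$ on $I$. Let $P=U^*U$ be the projection onto $(\ker\Phi)^\perp$. Then $|Pw|=r$. Since $P\dot w=\dot w$, the derivative of $(I-P)w$ is $-\dot Pw=O(|\dot\xi|)$. Hence $w\to\bar w$ uniformly on the interval, and
\begin{equation}\label{eq:v}
\int_I|v-tM\bar w|^2=o(T^3),\qquad\int_I|v|^2\le CT^3 .
\end{equation}
Let $I'$ be the largest initial subinterval of $I$ on which $\eps/r^2<T$. It is nonempty because $\eps/r_0^2=O(T^8)$, and it equals $I$ if $\eps=0$. Uniformly on $I'$,
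\[
X=\bar a\nabla h(\omega)+o(1),\qquad\lambda=\lambda_{\bar a}(\omega)+o(1).
\]

\emph{Step 2: the angle reaches $\omega_*$.} Fix $\Theta>0$ and consider the times $t\le\Theta r_0^2$ in $I$. By Cauchy--Schwarz, $\int_0^t|v|\le C\Theta^{1/2}r_0T^{3/2}=o(r_0)$. Also $t\eps/r_0^3=o(r_0)$. So $r/r_0\to1$ uniformly, and these times lie in $I'$. The last term in the equation for $\omega$ has integral $o(1)$. By Gr\"onwall's inequality, in the time variable $t/r_0^2$ the angle is within $o(1)$ of the flow of $-\bar a\nabla h$ from $\bar\omega$.

\emph{Step 3: the angle stays there.} Put $\tilde h=\bar a(h-h(\omega_*))$. By (R2), there is a closed ball $\mathcal B\subset\cS$ around $\omega_*$ on which $\tilde h>0$ and $\nabla h\ne0$ except at $\omega_*$. Let $0<2\delta<\min_{\partial\mathcal B}\tilde h$. On $\mathcal B\cap\{\delta\le\tilde h\le2\delta\}$, the norm $|\nabla h|$ is bounded below. So, far enough along the sequence, at all times of $I'$ when $\omega$ is in this set,
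\[
\frac{d}{dt}\tilde h(\omega)\le-\frac{|\nabla h|^2}{2r^2}+\frac{|\nabla h||v|}{r}\le\frac{|v|^2}2 .
\]
The last bound does not involve $r$, and its integral tends to zero. Hence $\omega$ cannot cross this set outwards. By Step 2, for $\Theta=\Theta(\delta)$ large, $\omega$ lies in $\mathcal B\cap\{\tilde h\le2\delta\}$ at all times $t\ge\Theta r_0^2$ of $I'$. Since $\Theta r_0^2=O(T^4)$ and $\delta$ is arbitrary,
\begin{equation}\label{eq:lock}
\omega\to\omega_*\quad\text{uniformly on }I'\cap[T^3,\infty).
\end{equation}

In case (ii), take $\delta$ so small that $\lambda\ge\lambda_*/2$ at the times $t\ge\Theta r_0^2$ of $I'$. At these times,
\[
\frac d{dt}\frac{\eps}{r^2}\le-\lambda_*\Big(\frac\eps{r^3}\Big)^2+2\frac{\eps}{r^3}|v|\le\frac{|v|^2}{\lambda_*}.
\]
Thus $\eps/r^2\le CT^3$ on $I'$, and $I'=I$ in this case too. In both cases, \eqref{eq:polar}, \eqref{eq:v} and \eqref{eq:lock} give
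\begin{equation}\label{eq:radial}
\dot r=\frac{\lambda\eps}{r^3}-\beta t+\eta(t),\qquad\int_I\eta^2=o(T^3).
\end{equation}
Since $\int_I|\eta|=o(T^2)$, integration proves (i).

\emph{Step 4: the balance of forces.} Consider case (ii). Whenever $r\ge T^3$ we have $\eps/r^3\le T^3$. By \eqref{eq:radial}, $r$ first reaches $T^3$ at a time $t_1$ with $t_1/T\to\sqrt{2s/\beta}\in(0,1/2)$. During each later excursion above $T^3$ we have $\dot r\le CT^3+|\eta|$. So $r=o(T^2)$ on $[t_1,T)$. On this interval put
\[
Z=\frac{\lambda_*\eps}{r^3}-\beta t,\qquad\Lambda=\frac{\lambda_*\eps}{2r^2}+\beta tr\ge0 .
\]
As $\lambda\to\lambda_*$ uniformly there, $\dot r=Z+o(1)(Z+\beta t)+\eta$. Consequently
\[
\dot\Lambda=-Z\dot r+\beta r\le-\tfrac12Z^2+\eta^2+o(T^2).
\]
Since $\Lambda(t_1)=O(T^4)$, integration gives $\int_{t_1}^TZ^2=o(T^3)$.
\end{proof}

\subsection{The lifespan of the gradient flow}

Call $(a,\omega,\hat w)$ at time $0$ the \emph{mark} of a neuron. By (R2) and the stable manifold theorem, the marks for which $\omega$ flows to a local minimum $\omega_*$ of $ah$ form an open set $\mathcal O$ of full measure. On $\mathcal O$, the function $\beta=-\ip{\omega_*}{M\hat w}$ is bounded and continuous. Define
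\[
\kappa=2^{-p}c_{k,p}\,\bE\big[\max(\beta,0)^p\big],
\]
where the mark is uniformly distributed. By (R3) and the symmetry $\hat w\mapsto-\hat w$, we have $\kappa>0$.

\begin{theorem}\label{thm:life}
Let $\eps=0$. For every $\tau>0$,
\[
\lim_{m\to\infty}\bP\big(m^{1/(2p)}\,T_m^*>\tau\big)=\exp(-\kappa\tau^{2p}).
\]
With probability tending to one, the variance of some neuron tends to zero as $t\uparrow T_m^*$, while all weights stay bounded and $|w_i|=1$ for every $i$.
\end{theorem}

\begin{proof}
Suppose that $T^*_m<t_0$. Since $|\dot r_i|\le C|\dot\xi|$ is integrable, each $r_i$ has a limit at $T_m^*$. By \eqref{eq:apriori}, the solution could be continued if all these limits were positive. So one of them is zero, and the second statement follows from the first.

Put $T=\tau m^{-1/(2p)}$ and $I=[0,\min(T,T_m^*))$. Almost surely, the laws $\nu_m$ give an admissible sequence. Indeed, (A2) follows from the strong law of large numbers. For (A3), $aA$ is centered and square integrable under $\nu$, so its empirical mean is $o(m^{-1/3})$ almost surely, by the law of the iterated logarithm.

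Let $s_i=m^{1/p}r_i(0)$, and let $\beta_i$ be the value of $\beta$ at the $i$th mark. By Proposition~\ref{prop:lower}, there is a deterministic $s_{\max}>\tau^2\sup|\beta|$ such that, almost surely for large $m$,
\[
m^{1/p}|r_i(t)-r_i(0)|\le s_{\max}/2\qquad\text{for all $i$ and all $t\in I$}.
\]
So the neurons with $s_i>s_{\max}$ stay away from the kernel.

Fix $\delta>0$ and a compact set $\mathcal K\subset\mathcal O$ of probability at least $1-\delta$. Call $i$ typical if $\delta\le s_i\le s_{\max}$, its mark lies in $\mathcal K$, and $|s_i-\beta_i\tau^2/2|\ge\delta$. The mark is independent of $s_i$. By \eqref{eq:beta} and a union bound, all $i$ with $s_i\le s_{\max}$ are typical, except on an event of probability $O(\delta)+o(1)$. Moreover, almost surely,
\[
\max_{i\text{ typical}}\ \sup_{t\in I}\ m^{1/p}\big|r_i(t)-r_i(0)+\beta_it^2/2\big|\to0 .
\]
Otherwise we could extract offending neurons whose $s_i$ and marks converge, contrary to Proposition~\ref{prop:neuron}(i).

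Suppose that all $i$ with $s_i\le s_{\max}$ are typical and that this maximum is below $\delta/2$. If $s_i>\beta_i\tau^2/2$ for all $i$, then every $r_i$ is bounded away from zero on $I$, so $T_m^*>T$. If $s_i\le\beta_i\tau^2/2$ for some $i$, then $T_m^*>T$ would make $r_i$ negative just before time $T$, so $T^*_m\le T$. Hence
\[
\bP(T_m^*>T)=\big(1-\bP(s_1\le\beta_1\tau^2/2)\big)^m+O(\delta)+o(1).
\]
By \eqref{eq:beta}, $m\,\bP(s_1\le\beta_1\tau^2/2)\to\kappa\tau^{2p}$. Let $m\to\infty$ and then $\delta\to0$.
\end{proof}

In the coordinates of~\cite{maying}, the normalized weight $w/|\Phi w|$ of the collapsing neuron goes to infinity at time $T_m^*$. The finite networks share no time interval on which a limit could be taken. Starting directly at infinite width does not help.

\begin{theorem}\label{thm:none}
For $\eps=0$ and $\rho=\nu$, the flow \eqref{eq:flow} has no solution on any interval $[0,T_1)$ with $T_1>0$.
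\end{theorem}

\begin{proof}
The restrictions of a solution to $[0,T)$, with $T\to0$, would form an admissible sequence. Let $\omega_*$ minimize $h$. By (R3), there is a unit vector $\bar w\in\ker\Phi_\circ$ with $\beta=-\ip{\omega_*}{M\bar w}>0$. Since $\nu$ has full support, we can choose neurons outside the exceptional null set that satisfy the hypotheses of Proposition~\ref{prop:neuron} with $\bar a=1$, $\bar\omega=\omega_*$ and $s=\beta/4$. By part (i), $r$ is negative just before time $T$, which is impossible.
\end{proof}

\subsection{The flow with a stabilizing constant}

For $\eps>0$ the mean-field flow is global. The collapse still takes place, and $\eps$ only sets the level at which it stops.

\begin{theorem}\label{thm:eps}
Let $\rho=\nu$, and suppose that the labels take both signs. There are positive constants $c_1,C_1,c_2,C_2,T_0$ such that, for all $T\le T_0$ and all $0<\eps\le T^{12}$,
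\[
c_2T^{2p}\le\frac2T\int_{T/2}^T\nu\Big\{c_1(\eps/T)^{2/3}\le|z(t)|^2\le C_1(\eps/T)^{2/3}\Big\}\,dt\le C_2T^{2p}.
\]
\end{theorem}

\begin{proof}
Every sequence of such pairs $(T,\eps)$ with $T\to0$ is admissible, with $I=[0,T)$.

Let $\zeta_*$ maximize $\ip y{\sigma(\zeta)}$ over the closed unit ball of $V$. The gradient $\Pi(y\sigma'(\zeta))$ never vanishes, because $y\sigma'(\zeta)$ has entries of both signs. So $\zeta_*\in\cS$, and the gradient there is a positive multiple of $\zeta_*$. It follows that $\omega_*=K_\circ^{-1/2}\zeta_*/|K_\circ^{-1/2}\zeta_*|$ minimizes $h$, and that $\lambda_*=\lambda_1(\omega_*)>0$.

Let $\beta_0>0$ be the maximum of $-\ip{\omega_*}{Mw}$ over unit vectors of $\ker\Phi_\circ$, attained at $w_*$. Fix a closed ball $\mathcal B$ around $\omega_*$ inside its basin of attraction. Let $\mathcal E$ be the set of neurons with
\[
a(0)=1,\qquad\omega(0)\in\mathcal B,\qquad|w(0)-w_*|\le\tfrac12,\qquad\frac{\beta_0}{64}\le\frac{r_0}{T^2}\le\frac{\beta_0}{32}.
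\]
The initial kernel tends to $\ker\Phi_\circ$ as $\eps\to0$. So \eqref{eq:beta} and the independence stated before it give $\nu(\mathcal E)\ge cT^{2p}$.

Along any sequence $(T,\eps)$ as above, any choice of neurons in $\mathcal E$ has a subsequence to which Proposition~\ref{prop:neuron}(ii) applies, with $\beta_0/2\le\beta\le\beta_0$. By Chebyshev's inequality, along this subsequence
\[
\beta_0T/8\le\lambda_*\eps/r^3\le2\beta_0T
\]
at all times of $[T/2,T)$ outside a set of measure $o(T)$. Hence, if $T_0$ is small, every neuron of $\mathcal E$ satisfies these inequalities during at least half of $[T/2,T)$. Since $|z|^2$ is comparable to $r^2$, this fixes $c_1,C_1$ and proves the lower bound.

For the upper bound, \eqref{eq:polar} and Proposition~\ref{prop:lower} give a constant $C_3$ such that, for small $T$, every neuron with $r_0\ge C_3T^2$ keeps $r\ge T^2$ up to time $T$. Its variance is at least $cT^4$, whereas $(\eps/T)^{2/3}\le T^{22/3}$. The remaining neurons have mass $O(T^{2p})$.
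\end{proof}

\section{Discussion}

\subsection{Speed and low-variance directions}
Ma and Ying observed that BN accelerates neurons pointing along directions of low variance, and proposed that this helps them leave those directions \cite[Section 4.1]{maying}. Equation~\eqref{eq:polar} shows what becomes of this effect near directions of zero variance. The extra speed is purely angular, and it is the cause of the collapse: by holding $\omega$ near $\omega_*$, it cancels the $p-1$ components of the drift that would carry the neuron past the kernel.

\subsection{The role of the stabilizing constant}
Fix $T\le T_0$ in Theorem~\ref{thm:eps}. Suppose that, along some sequence $\eps\to0$, both $\xi(t)$ and the law of the neurons converge at each time. By the portmanteau theorem and Fatou's lemma, the limit gives positive mass to $\{\Phi w=0\}$ for a set of times of positive measure. The model with $\eps=0$ is undefined on that set.

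The constant also determines the curvature met during training. For the neurons of $\mathcal E$, Proposition~\ref{prop:neuron}(ii) shows that $r^2$ times the Hessian of $u\mapsto a\ip e{\Psi(K^{1/2}u)}$ tends to the Hessian of $G(K_\circ^{1/2}\,\cdot\,)$ at $\omega_*$. The latter is positive definite on the tangent space of $\cS$. These neurons therefore see curvature of order $(T/\eps)^{2/3}$, although their initial variances are bounded below independently of $\eps$.

\subsection{Scope}
For $\eps=0$, multiplying the lower-layer weights by $s$ is equivalent to dividing their learning rate by $s^2$. So Theorems~\ref{thm:life} and~\ref{thm:none} hold for any fixed positive rate for $\xi$. For the same reason, \eqref{eq:flow} is a time change of the gradient flow with one common rate, started from lower-layer weights $\sqrt m\,\xi_0$.

The exponent $1/(2n-2)$ is small for large samples. Our results thus limit what can be proved about the infinite-width limit, and do not predict early failure at practical widths. We have kept the lower widths fixed and used full batches, and as in~\cite{maying} BN has no trainable scale or shift. Theorem~\ref{thm:none} concerns solutions whose neurons keep positive variance. It leaves open a theory of generalized solutions that carry mass on the kernel.

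\section{Related work}

The closest work is~\cite{maying}, from which we take the model, its geometric reading, and the dependence of a neuron's speed on its variance. A different Riemannian treatment of BN appears in~\cite{cho}. The orthogonality of weights and gradients used in Proposition~\ref{prop:safe} is standard; see~\cite{arora}. That paper points out the possible division by zero in deep BN networks. It removes it by a scale-invariant variant of the stabilizing constant, whose effect it expects to matter only in extreme cases. We know of no earlier proof that gradient flow reaches this singularity.

Other instabilities of BN have different causes. Gradients at initialization~\cite{yang} and Lipschitz constants~\cite{soleymani} can grow exponentially with the depth. Weight decay shrinks scale-invariant weights until discrete training becomes unstable~\cite{lobacheva,lizhouxu}, and finite step sizes can produce delayed loss spikes in linear BN models~\cite{gao}. In Theorem~\ref{thm:life} the depth is fixed, time is continuous, and the norms of the normalized weights are conserved.

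Mean-field limits without normalization were established for two layers in~\cite{mei,chizat} and for more layers in~\cite{sirignano,nguyen}. Passing to polar coordinates and a fast time near a homogeneous singularity is a classical device, used for collisions in celestial mechanics~\cite{mcgehee} and for non-Lipschitz ODEs and their regularizations~\cite{drivas}. Here it is applied to a system in which the forcing is generated by all the other neurons and is controlled only in $L^2$.

\section{Conclusion}

The global mean-field limit of two-layer BN networks does not extend to three layers. For generic data, once the layer below the mean-field layer is trained and has at least as many units as there are samples, the lifespan of the gradient flow tends to zero at the rate $m^{-1/(2n-2)}$. A stabilizing constant restores existence, but leaves a positive fraction of the neurons at variance of order $\eps^{2/3}$. A mean-field theory of such networks must therefore keep $\eps$, or add the zero-variance set to the parameter manifold.

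\end{document}
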